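# Linear or Exponential Deadlines: A Sharp Tube-Following Threshold for Wheeled Mobile Robots with Many On-Axle Trailers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how narrow a safe tube may be when a speed-limited wheeled mobile robot with trailers must meet a deadline. The vehicle is a kinematic chain of $N$ links of equal length $\ell$ with on-axle hitches, and it may reverse arbitrarily often. Consider a tube of radius $\rho\le\ell/6$ around a quarter-circle bend of radius $R$, and suppose that $N^*=4R\rho/\ell^2$ is at least $100$. If $N\le N^*$, forward driving passes the bend in linear time. If $N\ge N^*+50\sqrt{N^*}\ln N^*$, every maneuver needs time at least $\exp((N-N^*)^2/(160N))$, in units of $\rho$ over the speed limit and up to a polynomial factor. For fixed $\rho/\ell$ and fixed $N/N^*>1$, the shortest deadline is $e^{\Theta(N)}$. For an arbitrary reference path, a critical radius defined by curve shortening flow separates linear from exponential deadlines, up to an error $o(\ell\sqrt N)$. This second lower bound concerns bottlenecks much shorter than the vehicle. It assumes that, along approaches of length proportional to $N\ell$, the vehicle does not jackknife and its headings stay within $67.5^\circ$ of a fixed direction. Both lower bounds follow from one fact: maneuvering changes the future tracks of the rear trailers only exponentially slowly.

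## I. Introduction

Wheeled mobile robots (WMRs) that transport cargo must stay clear of obstacles and arrive on time. The InPTC scheme of Shao *et al.* [1] treats both requirements through an off-axis control point. A reactive planner based on [2] supplies a reference, a controller keeps the point in a tube around it, and a time scale transformation assigns the arrival time. The off-axis point acts as a hitch that tows the robot [3], so this model is the one-link case of a robot with trailers. For $N$ links, enclosing the vehicle in a circle about the control point, as [1] does for one link, would require a clearance of order $N\ell$. It is natural to ask which tubes and deadlines are really achievable.

Earlier work on trailers falls into two groups. The first studies forward driving and bounds or reduces the inward drift of the trailers, called off-tracking [4], [5]. Its starting point is the classical rule that, in a steady turn, each link lowers the squared turning radius by $\ell^2$. Related area and length-shortening properties of towed tracks appear in [6], [7]. These results do not limit what reversing can accomplish.

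The second group allows reversing. Laumond [8] proved that the chain is controllable, so any continuous path in an open set of configurations can be replaced by a feasible motion in that set. Flatness yields explicit maneuvers [9], recently computed efficiently for many trailers [10]. Jean [11] estimated the complexity of such maneuvers as the clearance tends to zero. Those estimates concern a fixed vehicle, and their constants depend on it. They do not tell whether a moderate amount of reversing can defeat the off-tracking limit in a given tube.

This paper shows that, in the settings below, exceeding that limit by a fixed percentage takes exponential time. The contributions are threefold.

1) Suppose that the vehicle is stretched out on the approaches to a bottleneck (Assumption 1). Then the rear axles of any maneuver visit, up to an explicit error, the whole of the tracks that one forward motion leaves in the bottleneck. The error is linear in the duration and has Gaussian decay in the approach length (Theorem 1).

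2) In a thin circular bend, where that assumption holds automatically, the steady-turn rule gives the threshold for *all* maneuvers. Polynomial time gains only $O(\sqrt{N^*}\ln N^*)$ further links. At a fixed ratio above the threshold, lower and upper bounds show that the shortest deadline is $e^{\Theta(N)}$ (Theorem 2).

3) Under Assumption 1, we identify the critical tube radius of a short bottleneck of any shape, up to $o(\ell\sqrt N)$ (Theorem 3). A right-angle aisle of width $w$ admits about $3.67(w/\ell)^2$ links.

Section II gives the model and the problem. Section III contains the main results, Section IV treats the aisle, and Section V concludes. The exponential upper bound is proved in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $\mathrm d_{\mathcal A}(\mathbf p)$ is the distance from $\mathbf p$ to a set $\mathcal A$. Throughout, $\psi:=3\pi/8$ and $M:=\tan\psi$. We often use $\cos\psi>3/8$.

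## II. Problem Statement

### A. Kinematics of wheeled mobile robots with trailers

Let $\mathbf p_k=[x_k,y_k]^\top$ for $0\le k\le N$. Here $\mathbf p_0$ is the off-axis point, $\mathbf p_1$ is the axle midpoint of the robot, and $\mathbf p_2,\dots,\mathbf p_N$ are the axle midpoints of the trailers. Unit $k$ has heading $\theta_k$, tangent $\mathbf e_k=[\cos\theta_k,\sin\theta_k]^\top$ and normal $\boldsymbol\nu_k=[-\sin\theta_k,\cos\theta_k]^\top$. The links are rigid and the wheels do not slip:

$$\mathbf p_{k-1}-\mathbf p_k=\ell\mathbf e_k,\qquad \dot{\mathbf p}_k=v_k\mathbf e_k,\qquad 1\le k\le N.\tag{1}$$

Differentiation gives

$$v_k=\mathbf e_k^\top\dot{\mathbf p}_{k-1}=v_{k-1}\cos\beta_k,\qquad \ell\dot\theta_k=\boldsymbol\nu_k^\top\dot{\mathbf p}_{k-1}=v_{k-1}\sin\beta_k,\tag{2}$$

where $\beta_k:=\theta_{k-1}-\theta_k$, and $v_0,\theta_0$ are the speed and direction of $\dot{\mathbf p}_0$. For $k\ge2$, $\beta_k$ is a hitch angle.

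As in [1], the linear and angular velocities of the robot assign $\dot{\mathbf p}_0$ freely. A *motion* is a solution of (1) with measurable input $\dot{\mathbf p}_0$ satisfying $\|\dot{\mathbf p}_0\|\le V$. By (2), every motion has $|v_k|\le V$ and $\ell|\dot\theta_k|\le V$.

### B. Operating environment

A bottleneck occupies the strip $a\le x\le b$. A *crossing* is a motion that starts with all $x_k\le a$ and ends with all $x_k\ge b$. The tube constraint is

$$h(\mathbf p_k)\le\rho\quad\text{whenever }x_k\in[a,b],\qquad 0\le k\le N,\tag{3}$$

where $h$ is 1-Lipschitz. For a reference path $\Gamma$, take $h=\mathrm d_\Gamma$. Only the points $\mathbf p_k$ are constrained, so the size of each unit is to be absorbed into the safety margin.

Let $D>0$ be the length of the approaches to the bottleneck.

**Assumption 1.** Whenever $x_k\in[a-D,b+D]$ and $k\ge1$, we have $|\theta_k|\le\psi$. Whenever $x_{k-1},x_k\in[a-D,b+D]$ and $k\ge2$, we have $|\beta_k|<\pi/2$.

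The assumption restricts neither the sign of the velocity nor the number of reversals. Outside the enlarged strip, the vehicle may turn around, coil or jackknife.

### C. Problem formulation

**Problem 1.** Determine how the infimal duration of a safe crossing depends on $\rho$ and $N$.

Since (1) is driftless, every motion can be replayed more slowly. Thus every prescribed time above the infimum is achievable. No planner, controller or time scale transformation that respects the speed limit can achieve a time below it.

## III. Main Results

We first construct quantities that are almost conserved by forward and backward motions alike. We then apply them to a circular bend and to general tubes. In Section III-A, and in the proofs of Theorems 1 and 2, lengths are scaled so that $\ell=1$.

### A. Preliminaries

Let $\mathcal Q$ be the set of configurations $\mathbf q=(\mathbf p_1,\theta_1,\dots,\theta_N)$ with $|\theta_k|\le\psi$ for $k\ge1$ and $|\beta_k|<\pi/2$ for $k\ge2$. The same symbol is used for shorter chains. Write $\kappa_k=\dot\theta_k/v_k$ for the curvature of the track of $\mathbf p_k$. By (2),

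$$\kappa_k=\tan\beta_k,\qquad \dot\beta_k=v_{k-1}(\kappa_{k-1}-\sin\beta_k)\tag{4}$$

for $k\ge1$, wherever these quantities are defined.

**Lemma 1.** *If the vehicle starts in $\mathcal Q$ and the robot moves with $v_1>0$, $|\theta_1|\le\psi$ and $|\kappa_1|\le1$, then the vehicle stays in $\mathcal Q$ and all $v_k$ are positive.*

*Proof.* Let $k\ge2$ and suppose that the claim holds for the preceding units. While $|\beta_k|<\pi/2$, the heading $\theta_k$ moves toward $\theta_{k-1}$, so $|\theta_k|\le\psi$.

Suppose that $\beta_k\in[3\pi/8,\pi/2)$. Then $\kappa_{k-1}\le\tan(3\pi/4-\beta_k)$. For $k=2$ this follows from $\kappa_1\le1$, and for $k\ge3$ from $\beta_{k-1}+\beta_k\le2\psi$. The function $\tan(3\pi/4-\beta)-\sin\beta$ is smooth on $[3\pi/8,\pi/2]$ and vanishes at $\pi/2$. Hence (4) gives $\dot\beta_k\le Cv_{k-1}(\pi/2-\beta_k)$ for a constant $C$, and $\beta_k$ cannot reach $\pi/2$. The value $-\pi/2$ is symmetric, and (2) gives $v_k>0$. ∎

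**Definition 1 (Predicted tracks).** From $\mathbf q\in\mathcal Q$, drive the robot straight ahead forever, ignoring the tube. By Lemma 1, axle $k$ traces the graph of a smooth function $Y_k(\cdot\,;\mathbf q)$ on $[x_k(\mathbf q),\infty)$.

These tracks satisfy $|Y_k'|\le M$ and, by (1),

$$Y_{k-1}(x+c)=Y_k(x)+cY_k'(x),\qquad c=\frac{\ell}{\sqrt{1+Y_k'(x)^2}}.\tag{5}$$

By the implicit function theorem, $\mathbf q\mapsto Y_k(x;\mathbf q)$ extends smoothly near each $\mathbf q\in\mathcal Q$ with $x_k(\mathbf q)\le x$. Its derivative along the straight-driving vector field $X$ is zero.

Next consider a first-order variation $\delta\mathbf p_k$ through solutions of (1), and put $n_k:=\boldsymbol\nu_k^\top\delta\mathbf p_k$. Differentiation gives $\dot n_k=v_k\,\delta\theta_k-\dot\theta_k\,\mathbf e_k^\top\delta\mathbf p_k$. Rigidity gives $\delta\theta_k=\boldsymbol\nu_k^\top\delta\mathbf p_{k-1}-n_k$ and $\mathbf e_k^\top\delta\mathbf p_k=\mathbf e_k^\top\delta\mathbf p_{k-1}$. Substituting (2), we obtain the conservation law

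$$\dot n_k=\det(\dot{\mathbf p}_{k-1},\delta\mathbf p_{k-1})-v_kn_k=v_{k-1}n_{k-1}-v_kn_k.\tag{6}$$

Let $Z:=\partial/\partial\theta_1$, which turns the robot in place. Let $W_j:=\sum_{r>j}\partial/\partial\theta_r$, which swings the units behind axle $j$ about $\mathbf p_j$. The next proof adapts Davies' exponential-weight method for heat kernels [12] to (6).

**Lemma 2.** *Let $\mathbf q\in\mathcal Q$ be a chain of $k\le N$ units, let $x\ge x_k$, and let $1\le L\le N$. Put $\varepsilon_L:=60N^{3/2}e^{-L^2/(8N)}$.*

1) *If $x_1\ge x+L$, then $|ZY_k(x;\mathbf q)|\le\varepsilon_L$.*
2) *If $1\le j<k$, $x_j\le x-L$ and $\theta_{j+1}=\dots=\theta_k$, then $|W_jY_k(x;\mathbf q)|\le\varepsilon_L$.*

*Proof.* Drive straight with $v_1=1$, and propagate the variation $Z$ or $W_j$ along this motion. Set $c_r:=x_{r-1}-x_r=\cos\theta_r$ and $z_r:=n_r/c_r$. Since $z_r=\delta y_r-\tan\theta_r\,\delta x_r$, the required derivative is the value of $z_k$ at the instant when $x_k=x$. We have $v_rn_r=\dot x_rz_r$, so (6) becomes

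$$c_r\dot z_r=\dot x_{r-1}(z_{r-1}-z_r),\qquad r\ge2.\tag{7}$$

For $0<|\lambda|\le1/2$, put $A:=1+\lambda^2$ and define

$$E:=\sum_{r=2}^kA^{-r}z_r^2\int_{x_r}^{x_{r-1}}e^{-\lambda\xi}\,d\xi,\qquad m_r:=A^{-r}e^{-\lambda x_r}\dot x_r,\qquad g_r:=\frac{e^{\lambda c_r}-1}{\lambda c_r}.$$

Lemma 1 gives $m_r>0$. The $r$th integral equals $e^{-\lambda x_{r-1}}c_rg_r$. Differentiating with (7) and shifting one summation index gives

$$\dot E=m_1z_1^2-m_kz_k^2-\sum_{r=2}^km_{r-1}\left(z_{r-1}^2-\frac{2g_r}{A}z_{r-1}z_r+\frac{2g_r-1}{A}z_r^2\right).$$

Since $g_r\ge3/4$ and $|g_r-1|\le2|\lambda|/3$,

$$\frac{g_r^2}{2g_r-1}=1+\frac{(g_r-1)^2}{2g_r-1}\le A.$$

Each quadratic form in the sum is therefore nonnegative, and $\dot E\le m_1z_1^2$. When $x_k=x$, the last term of $E$ gives

$$z_k^2\le\tfrac83\,e^{1/2}e^{N\lambda^2+\lambda x}E.\tag{8}$$

For item 1, take $\lambda=L/(2N)$. Here $E(0)=0$ and $z_1(t)=t/\cos\theta_1$, so

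$$E\le\int_0^\infty m_1z_1^2\,dt\le2(8/3)^4\lambda^{-3}e^{-\lambda x_1(0)}.$$

Then (8) gives $z_k^2\le16e^{1/2}(8/3)^5N^3e^{-L^2/(4N)}\le\varepsilon_L^2$.

For item 2, take $\lambda=-L/(2N)$. Here $z_1\equiv0$. Initially $z_r=0$ for $r\le j$, and $z_{j+r}=-r/c_k$. Hence $E\le E(0)\le\frac83N^3e^{-\lambda x_j(0)}$, and (8) again gives $z_k^2\le\varepsilon_L^2$. ∎

### B. The limited effect of reversing

**Theorem 1.** *Let $D\ge40\ell$ and $m:=\lceil3(b-a+D)/\ell\rceil\le N$. For every crossing of duration $T$ that satisfies Assumption 1, there is a configuration $\mathbf q^0\in\mathcal Q$ with $x_m(\mathbf q^0)<a$ and the following property. For all $m\le k\le N$ and $x\in[a,b]$, there is a time $t$ at which $x_k(t)=x$ and*

$$|y_k(t)-Y_k(x;\mathbf q^0)|\le\Delta:=4000\,N^{3/2}\,VT\exp\left(-\frac{D^2}{10N\ell^2}\right).\tag{9}$$

*Proof.* We predict the tracks from the part of the vehicle that lies near the bottleneck, and show that the prediction hardly changes. Put $d:=D-2$.

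1) *The initial prediction.* If $x_r\in[a-D,b+D]$, then $x_{r-1}\ge x_r+3/8$. If $x_r>b+D$, then $x_{r-1}>b+d+1$. By induction,

$$x_r\ge a-D\quad\Longrightarrow\quad x_{r'}\ge\min\{x_r+\tfrac38(r-r'),\;b+d+1\}\quad\text{for all }r'<r.\tag{10}$$

Since $\frac38(m-1)\ge b-a+D$, (10) gives $x_1(T)>b+d$. Let $t_0$ be the last time at which $x_1=b+d$. By (10), $x_k(t_0)<a$ for all $k\ge m$. Also, the units with $x_r(t_0)\ge a-d$ form an initial segment of the chain and lie in $[a-d,b+d]$. Keep these units, and align all later ones with the last of them. This defines $\mathbf q^0\in\mathcal Q$, and $x_m(\mathbf q^0)<a$.

Fix $k\ge m$ and $x\in[a,b]$. Let $t_1$ be the first time after $t_0$ at which $x_k=x$. Throughout $[t_0,t_1]$ we have $x_k\le x$ and $x_1\ge b+d$.

2) *Local predictions.* For $i<j\le k$, form an auxiliary chain from the actual units $i,\dots,j$, followed by units $j+1,\dots,k$ aligned with unit $j$. Regard unit $i$ as its robot. When this chain lies in $\mathcal Q$ and its last axle has not passed $x$, let $P_{ij}(t)$ be the height at $x$ of that axle's predicted track.

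Divide $[t_0,t_1]$ into slots of duration at most $1/V$. Since $VT\ge1$, at most $2VT$ slots are needed. At each division point, choose

$$i:=\max\{r\le k:x_r\ge b+d\},\qquad j:=\max\{r\le k:x_r\ge a-d\}.$$

By (10), units $i,\dots,j$ then lie in $[a-d,b+d+1]$. No axle moves by more than $1$ in a slot. Throughout the following slot, these units therefore lie in $[a-d-1,b+d+2]$, with

$$x_i\ge b+d-1,\qquad\text{and either } j=k\text{ or }x_j\le a-d+2.\tag{11}$$

By Assumption 1, $P_{ij}$ is defined on the whole slot. Lemma 2 applies with $L=D-4$.

3) *Change within a slot.* The velocity of the auxiliary chain is $v_iX+\dot\theta_iZ+\dot\theta_jW_j$, where the last term is absent if $j=k$. The first term does not change the prediction, whatever the sign of $v_i$. Thus $P_{ij}$ changes by at most $2\varepsilon_L$ during the slot.

4) *Change of indices.* Let $i',j'$ be the indices chosen at the end of the slot. By (10) and (11), the ranges $[i,j]$ and $[i',j']$ overlap. Their union is therefore a chain in $\mathcal Q$. The axles between $i$ and $i'$ lie in $[b+d-1,b+d+2]$. If $j\ne j'$, those between $j$ and $j'$ lie in $[a-d-1,a-d+2]$. Hence $|i-i'|\le8$ and $|j-j'|\le8$.

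To pass from $P_{ij}$ to $P_{i+1,j}$, turn the auxiliary robot in place until its heading is $\theta_{i+1}$. Unit $i+1$ then drives straight. To pass from $P_{ij}$ to $P_{i,j+1}$, swing the straight tail from heading $\theta_j$ to heading $\theta_{j+1}$. Both rotations stay in $\mathcal Q$ and have angle less than $\pi/2$. By Lemma 2, updating the indices changes the prediction by at most $8\pi\varepsilon_L$.

The prediction equals $Y_k(x;\mathbf q^0)$ at $t_0$ and $y_k(t_1)$ at $t_1$. Its total change is at most $2VT(2+8\pi)\varepsilon_L$. Since $(D-4)^2/8\ge D^2/10$, this proves (9). ∎

**Remark 1.** Backing a chain is unstable, so a direct perturbation estimate would grow exponentially with the duration of the maneuver. The bound (9) is linear in $T$ because every sensitivity is evaluated along a fictitious forward motion.

### C. Prescribed-time passage of a circular bend

Let $\mathcal O:=\{[x,y]^\top:y\le-|x|\}$ and $\Gamma:=\{\mathbf p:\mathrm d_{\mathcal O}(\mathbf p)=R\}$. This path consists of a quarter circle centered at the origin and two tangent half-lines. A *passage* is a motion that keeps every $\mathbf p_k$ within $\rho$ of $\Gamma$, starts with all $x_k\le-R$ and all $\cos\theta_k>0$ ($k\ge1$), and ends with all $x_k\ge R$. No further restriction is placed on headings or hitch angles. Let $T^\circ$ be the infimal duration of a passage.

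**Theorem 2.** *Let $\rho\le\ell/6$ and $N^*:=4R\rho/\ell^2\ge100$.*

1) *If $N\le N^*$, a forward motion gives $T^\circ\le\sqrt2\,(2R+N\ell)/V$.*

2) *If $N\ge N^*+50\sqrt{N^*}\ln N^*$, then*
$$T^\circ\ge\frac{\rho}{4000\,N^{5/2}\,V}\exp\left(\frac{(N-N^*)^2}{160N}\right).\tag{12}$$

3) *For each $K>1$ there are $C$ and $N_0$, depending only on $K$, such that $T^\circ\le\ell^3e^{CN}/(\rho^2V)$ whenever $N^*\le N\le KN^*$ and $N\ge N_0$.*

*In particular, $\ln(VT^\circ/\ell)=\Theta(N)$ as $N\to\infty$ with $\rho/\ell$ and $N/N^*>1$ fixed.*

*Proof.* Note that $R\ge3N^*/2\ge150$.

1) Suppose that $\mathbf p_0$ moves forward with $|\kappa_0|\le1/r$, where $r^2>N$, and that initially $|\beta_k|\le\arcsin(1/r)$ for all $k$. By (4), a bound $|\kappa_{k-1}|\le(r^2-k+1)^{-1/2}$ makes the same bound on $|\sin\beta_k|$ invariant. Induction gives

$$v_k>0,\qquad|\tan\beta_k|\le(r^2-k)^{-1/2}.\tag{13}$$

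Also, for every fixed point $\mathbf o$,

$$\dot{\mathbf p}_k=v_k(\mathbf p_{k-1}-\mathbf p_k),\qquad\frac{d}{dt}\|\mathbf p_k-\mathbf o\|^2=v_k\left(\|\mathbf p_{k-1}-\mathbf o\|^2-\|\mathbf p_k-\mathbf o\|^2-1\right).\tag{14}$$

Start with the chain straight along the outer wall $\mathrm d_{\mathcal O}=R+\rho$. Move $\mathbf p_0$ along that wall from $x_0=-R$ to $x_0=R+N$, a distance of at most $\sqrt2(2R+N)$. Then (13) holds with $r=R+\rho$. The first identity in (14) keeps all axles in the convex set $\{\mathrm d_{\mathcal O}\le R+\rho\}$. For every $\mathbf o\in\mathcal O$, the second gives inductively

$$\|\mathbf p_k-\mathbf o\|^2\ge(R+\rho)^2-k\ge(R-\rho)^2.$$

The motion is therefore a passage.

2) We first check that every passage satisfies Assumption 1. The chord joining the points of $\Gamma$ nearest to $\mathbf p_k$ and $\mathbf p_{k-1}$ differs from $\mathbf e_k$ by at most $1/3$. The angle between them is thus less than $20^\circ$. Chords of $\Gamma$ have slope at most $1$ in absolute value, so continuity from the initial configuration gives $|\theta_k|<65^\circ$. Two consecutive chords span an arc of length less than $4$, on which the tangent turns by less than $2^\circ$. Hence $|\beta_k|<42^\circ$ for $k\ge2$.

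Set

$$n:=\lceil N^*\rceil+2,\qquad B:=1+\sqrt n\ln(15n),\qquad D:=(N-N^*)/4.$$

For $N^*\ge100$ we have $B\le1.7\sqrt{N^*}\ln N^*$. It follows that $B+\rho\le R/\sqrt2$, $D\ge40$ and $\lceil3(2B+D)\rceil\le N-n$. Apply Theorem 1 with $[a,b]=[-B,B]$, and relabel the last $n+1$ predicted tracks as $Y_0,\dots,Y_n$. Over this interval the tube is annular, so

$$\left|\sqrt{x^2+Y_j(x)^2}-R\right|\le\rho+\Delta,\qquad|x|\le B.\tag{15}$$

We claim that $\Delta\ge\rho/N^*$, and may assume $\Delta\le\rho$. Define

$$F_j(x):=x^2+Y_j(x)^2+j-(R+\rho+\Delta)^2,\qquad G_j(x):=\frac{n\,e^{2j/n}\cosh(x/\sqrt n)}{\cosh((B-1)/\sqrt n)}.$$

With $c$ as in (5) for the track $Y_j$,

$$F_{j-1}(x+c)=F_j(x)+cF_j'(x),\qquad G_{j-1}(x+c)<G_j(x)+cG_j'(x).\tag{16}$$

The inequality follows from $e^\mu\le e^{\mu^2}(1+\mu)$ for $|\mu|\le1/2$, applied with $\mu=\pm c/\sqrt n$.

By (15), $F_j\le j$. Hence $F_j\le G_j$ when $j=0$ or $B-1\le|x|\le B$. A positive maximum of $F_j(x)-G_j(x)$ over all $j$ and $|x|\le B$ would thus have $j\ge1$, $|x|<B-1$ and $F_j'(x)=G_j'(x)$. But (16) would then give a larger value at $(j-1,x+c)$. Therefore $F_j\le G_j$ everywhere. Using (15) once more,

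$$2-4R\Delta\le n-4R(\rho+\Delta)\le F_n(0)\le G_n(0)\le\frac{2e^2}{15}<1.$$

Thus $\Delta\ge1/(4R)=\rho/N^*\ge\rho/N$. Substitution in (9) gives (12).

3) See the Appendix. ∎

**Remark 2.** The bound (12) does not come from the loss of speed along a bent chain. If the vehicle lies on $\Gamma$ and $N\le KN^*$, then $v_N/v_1=1-O(1/N)$. The time is spent undoing the inward drift of the rear trailers.

### D. Prescribed-time passage of a general tube

Let $\mathcal U$ consist of the continuous functions $u$ on $\mathbb R\times[0,\infty)$ that, for $s>0$, are smooth and satisfy

$$u_s=\frac{u_{xx}}{1+u_x^2},\qquad|u_x|\le M.\tag{17}$$

Their graphs move by curve shortening flow. We use two results of Ecker and Huisken [13], [14]. Every $M$-Lipschitz function is the initial value of some $u\in\mathcal U$. Every $u\in\mathcal U$ satisfies $|\partial_x^ju|\le C_js^{-(j-1)/2}$ for $j\ge2$, with $C_j$ depending only on $j$ and $M$. Consequently, for an absolute constant $C_0\ge1$,

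$$|u(x,s)-u(x,s')|\le C_0|s-s'|^{1/2}.\tag{18}$$

Define the critical radius

$$\rho^*:=\inf_{u\in\mathcal U}\ \max\left\{h(x,u(x,s)):a\le x\le b,\ 0\le s\le N\ell^2/2\right\}.\tag{19}$$

Let $T^*$ be the infimal duration of a crossing that satisfies (3) and Assumption 1, with $T^*=\infty$ if there is none.

We need an auxiliary comparison between (5) and (17). Its proof is the usual consistency and monotonicity argument for approximation schemes [15]; see [16] for a related discrete approximation of curvature flow. In the rest of this section, except in the statement of Theorem 3, lengths are scaled so that $\ell\sqrt N=1$. Put $s_k:=k\ell^2/2$.

**Lemma 3.** *For each $\eta>0$ there are $B>1$ and $N_0$ such that the following holds for $N\ge N_0$. Let $Y_0,\dots,Y_n$, $n\le N$, be $C^1$ functions on $[a-B,\infty)$ that satisfy (5) and $|Y_k'|\le M$. If $u\in\mathcal U$ has initial value $Y_0$ on this half-line, then $|Y_k(x)-u(x,s_k)|\le\eta$ for all $k$ and all $x\ge a$.*

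*Proof.* Fix $\bar x\ge a$. Choose $\tau$ with $2C_0\sqrt\tau=\eta/2$, and put $\Lambda:=2+C_2/\sqrt\tau$ and $\mu:=\eta e^{-\Lambda/2}/2$. Define

$$\phi(x,s):=u(x,s+\tau)+C_0\sqrt\tau+\mu e^{\Lambda s}\cosh(x-\bar x).\tag{20}$$

The function $p\mapsto1/(1+p^2)$ is 1-Lipschitz and bounded by $1$, so $\phi_s-\phi_{xx}/(1+\phi_x^2)\ge\mu$. Choose $B$ with $\mu\sinh(B-1)>2M$.

Suppose that $Y_k(x)-\phi(x,s_k)$ has a positive maximum over all $k$ and $|x-\bar x|\le B$. At that maximum, (18) gives $k\ge1$. The slope bounds give $|x-\bar x|<B-1$, and hence $Y_k'=\phi_x$. Maximality, (5) and Taylor's formula now yield

$$0\le\phi(x+c,s_{k-1})-\phi(x,s_k)-c\phi_x(x,s_k)\le-\mu\ell^2/2+O(\ell^3),$$

where the remainder constant depends only on $\eta$. This is impossible for large $N$. Thus $Y_k(\bar x)\le\phi(\bar x,s_k)\le u(\bar x,s_k)+\eta$. Reflection in the $x$-axis gives the other inequality. ∎

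**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every $\epsilon\in(0,1]$ there is $N_0$ such that, for all $N\ge N_0$ and all $\ell,h,a,b,D$:*

1) *If $\rho\ge\rho^*+\epsilon\ell\sqrt N$, a forward motion gives $T^*\le4(b-a+N\ell)/V$.*

2) *If $\rho\le\rho^*-\epsilon\ell\sqrt N$, $D\ge40\ell$ and $b-a+D\le c_0\epsilon^2N\ell$, then*
$$T^*\ge\frac{\epsilon\ell}{8000\,NV}\exp\left(\frac{D^2}{10N\ell^2}\right).\tag{21}$$

*Proof.* Take $\eta=\epsilon/4$ and $c_0=1/(32C_0^2)$, and let $B$ be given by Lemma 3.

1) Choose a flow that attains (19) to within $\eta$, and shift it forward in time by $(\eta/C_0)^2$. By (18), the resulting $u\in\mathcal U$ attains (19) to within $2\eta$. Its initial curve has second derivative bounded in terms of $\eta$, and so at most $1/\ell$ for large $N$.

Drive $\mathbf p_1$ forward along this curve from $x_1=a-B$, with the trailers initially aligned. By Lemma 1, the vehicle stays in $\mathcal Q$. By Lemma 3, its axles satisfy (3) with radius $\rho^*+3\eta$. So does $\mathbf p_0$, whose vertical distance from the curve is at most $\ell\le\eta$. The crossing is complete when $x_1=b+N\ell$. Up to then, $\mathbf p_0$ travels at most $\frac83\sqrt2\,(b-a+B+N\ell)$, which is at most $4(b-a+N\ell)$ for large $N$.

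2) Apply Theorem 1 to any admissible crossing, and put $m':=m+\lceil3B/\ell\rceil$. For large $N$ we have $m'\le4c_0\epsilon^2N$. The tracks $Y_{m'},\dots,Y_N$ of $\mathbf q^0$ are defined on $[a-B,\infty)$. Let $u\in\mathcal U$ start from an $M$-Lipschitz extension of $Y_{m'}$.

Each $s\in[0,1/2]$ is within $2c_0\epsilon^2$ of some $s_k$ with $0\le k\le N-m'$. By (18) and Lemma 3, $|u(x,s)-Y_{m'+k}(x)|\le\epsilon/2$ on $[a,b]$. Then (9) and (3) give $\rho^*\le\rho+\Delta+\epsilon/2$. In the original units, $\Delta\ge\epsilon\ell\sqrt N/2$, which is (21). ∎

**Remark 3.** Increasing $D$ can only increase $T^*$. Hence, if $b-a\le c_0\epsilon^2N\ell/2\le D$, the lower bound in item 2 becomes $(\ell/V)e^{\Omega(\epsilon^4N)}$. In item 1, only the robot has to follow a planned curve, and no hitch angle needs to be measured.

## IV. Example: A Right-Angle Aisle

An aisle of width $w$ with a square corner corresponds to $h(x,y)=\big|y-|x|\big|/\sqrt2$ and $\rho=w/2$. Take $b=-a=\ell N^{3/4}$, and again scale so that $\ell\sqrt N=1$.

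The flow starting from $|x|$ is the convex self-similar solution $\hat u(x,s)=\sqrt{2s}\,\Phi(x/\sqrt{2s})$; see [13]. Put $\sigma:=\Phi(0)$. Since $\hat u$ increases in $s$ and is 1-Lipschitz in $x$, we have $0\le\hat u-|x|\le\sigma$ for $s\le1/2$. The flow $\hat u-\sigma/2$ therefore shows that $\rho^*\le\sigma/(2\sqrt2)$.

Conversely, a flow $u$ inside the aisle starts above $|x|-\sqrt2\rho$ on $[a,b]$. Apply the maximum principle with the lower version of the barrier (20), built from $\hat u-\sqrt2\rho$. Since $b\to\infty$ in the present units,

$$\sigma-\sqrt2\rho-o(1)\le u(0,1/2)\le\sqrt2\rho.$$

Thus $\rho^*=\sigma/(2\sqrt2)+o(1)$.

The curvature $\kappa$ of the profile $\Phi$ equals its support function. As a function of the tangent angle, it therefore satisfies $\kappa''+\kappa=-1/\kappa$. It decreases from $\sigma$ to $0$ while the tangent turns by $\pi/4$, so

$$\int_0^\sigma\frac{d\kappa}{\sqrt{\sigma^2-\kappa^2+2\ln(\sigma/\kappa)}}=\frac\pi4.$$

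Numerical quadrature gives $\sigma\approx0.739$. The critical width and number of links are asymptotically

$$w=\frac{\sigma}{\sqrt2}\,\ell\sqrt N\approx0.52\,\ell\sqrt N,\qquad N\approx3.67\,(w/\ell)^2.$$

An aisle wider by a fixed percentage can be crossed in linear time. An aisle narrower by a fixed percentage requires time $(\ell/V)e^{\Omega(N)}$, under Assumption 1 with $D$ proportional to $N\ell$. For comparison, fitting a steady circular turn into the corner allows only $\max_r\{r^2-2(r-w)^2\}/\ell^2=2(w/\ell)^2$ links.

## V. Conclusion

For a WMR with many equal on-axle trailers, the shortest deadline changes from linear to exponential at a definite tube radius. In a thin circular bend, the transition occurs at $N\ell^2=4R\rho$ and holds for all maneuvers. For a short bottleneck of general shape, under Assumption 1 on long approaches, it occurs when the tube ceases to contain a curve shortening flow of duration $N\ell^2/2$.

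Several questions remain open. We have not shown that Assumption 1 can be removed in wide tubes, where the vehicle has room to coil. The exponential upper bound is proved only for the circular bend, and the exact exponential rate is unknown. The constants were not optimized, so the lower bounds are numerically informative only for very long chains.

## Appendix: Proof of Theorem 2, Item 3

Here $C$ denotes constants depending only on $K$, and $N$ is large. We have $3N/(2K)\le R\le N/(4\rho)$. Use $(\mathbf p_0,\boldsymbol\theta)$ as coordinates, where $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$. For $\mathbf p_0\in\Gamma$, let $\bar{\boldsymbol\theta}$ be the headings that place all axles on $\Gamma$ behind $\mathbf p_0$. We construct one forward and one backward stroke that reset any sufficiently close $\boldsymbol\theta$ exactly to $\bar{\boldsymbol\theta}$.

1) *The nominal stroke.* Start from $\bar{\boldsymbol\theta}$, and move $\mathbf p_0$ along $\Gamma$ at unit speed for a distance $S:=R\rho/2=N^*/8$. Then $N/(8K)\le S\le N$. Initially $|\beta_k|\le3/R$, so (13) with $r=R/3$ gives $|\beta_k|\le4/R$ throughout. Consequently,

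$$0\le v_k-v_{k+1}\le8/R^2,\qquad0\le1-v_k\le C/N.\tag{22}$$

By (14), $R^2-t\le\mathrm d_{\mathcal O}(\mathbf p_k(t))^2\le R^2$. The stroke therefore stays within $\rho/2$ of $\Gamma$.

2) *Perturbed strokes.* Displace the path of $\mathbf p_0$ normally by $f\in C^1[0,S]$, where $f(0)=f(S)=0$. Let $\Psi(\boldsymbol\theta,f)$ be the final headings when the initial headings are $\boldsymbol\theta$. For $k\ge2$, the heading equation is

$$\dot\theta_k=(\mathbf e_1^\top\dot{\mathbf p}_0)\cos\beta_2\cdots\cos\beta_{k-1}\sin\beta_k.$$

Where $\|\dot{\mathbf p}_0\|\le2$ and all hitch angles are at most $N^{-1/2}$, the right-hand side has first derivative $O(1)$ and second derivative $O(N^2)$ in the maximum norm. The same holds for $k=1$. By Gronwall's inequality, the trajectory and $\Psi$ have first and second derivatives at most $e^{CN}$ on an $e^{-CN}$-neighborhood of $(\bar{\boldsymbol\theta},0)$.

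Let $\mathcal L:=\partial_f\Psi(\bar{\boldsymbol\theta},0)$. We show that the image of the unit ball under $\mathcal L$ contains a ball of radius $e^{-CN}$. At the final time $\delta\mathbf p_0=0$, so rigidity makes $(n_1,\dots,n_N)$ and $\delta\boldsymbol\theta$ equivalent coordinates, with norms within a factor $2N$. The variation obeys (6) with $v_0=1$, $n_0=f$ and zero initial data.

Take a covector $\boldsymbol\xi(0)$ with $\|\boldsymbol\xi(0)\|_\infty=1$. In reversed time $s=S-t$, solve the adjoint equations

$$\xi_k'=v_k(\xi_{k+1}-\xi_k),\qquad\xi_{N+1}=0.$$

Then $\|\boldsymbol\xi(s)\|_\infty\le1$, and

$$\sum_{k=1}^N\xi_k(0)\,n_k(S)=\int_0^S\xi_1(s)f(S-s)\,ds.\tag{23}$$

3) *A lower bound for $\xi_1$.* Put $\zeta_k:=\xi_k\exp\int_0^sv_k$. Then $\zeta_N'=0$ and $\zeta_k'=w_k\zeta_{k+1}$ for $k<N$, where $w_k:=v_k\exp\int_0^s(v_k-v_{k+1})$. By (22), $|\ln w_k|\le C/N$. Integration gives $\zeta_1=\sum_k\xi_k(0)U_k$, with $U_1=1$ and

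$$U_k(s)=\int_{s>t_1>\dots>t_{k-1}>0}w_1(t_1)\cdots w_{k-1}(t_{k-1})\,dt_1\cdots dt_{k-1}.$$

Consider the matrix $H=[U_k(iS/N)]_{i,k=1}^N$. We use the classical integral representation of its minors [17]. In any minor, subtract consecutive rows, and expand along the column of ones if it is present. The result is an integral, over interlacing nodes, of at most $N$ values of $w_1$ times a minor of the same kind for $w_2,w_3,\dots$. After at most $N$ such steps, the integrand is a product of at most $N^2$ weights, and the domain does not depend on the weights. Every minor is therefore within a factor $e^{CN}$ of its value for $w_k\equiv1$.

For $w_k\equiv1$ we have $U_k(s)=s^{k-1}/(k-1)!$. The entries of $H^{-1}$ are then derivatives at $0$ of the Lagrange basis polynomials. On the complex circle of radius $S$, the $i$th polynomial has modulus at most

$$\frac{(2N)^{N-1}}{(i-1)!\,(N-i)!}\le(4e)^N.$$

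By Cauchy's estimate, these entries are at most $(4eN/S)^N\le(32eK)^N$. Cramer's rule now bounds the entries of $H^{-1}$ by $e^{CN}$ for the actual weights. Hence $\mu:=\max|\xi_1|\ge e^{-CN}$.

Since $|\xi_1'|\le2$, we have $|\xi_1|\ge\mu/2$ on an interval of length $\mu/4$. A bump $f$ of unit $C^1$ norm on the corresponding time interval makes (23) at least a constant times $\mu^3$. This holds for every unit covector. By convex separation, the image of the unit ball under $\mathcal L$ contains a ball of radius $\gamma=e^{-CN}$.

4) *Resetting and advancing.* Graves' theorem [18] states that, for such an $\mathcal L$, any map whose derivative stays within $\gamma/2$ of $\mathcal L$ on a ball of radius $r$ covers the open ball of radius $\gamma r/2$ about the image of the center. Apply it to $\Psi(\boldsymbol\theta,\cdot)$, using the derivative bounds of step 2. If $\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|_\infty\le\rho e^{-C'N}$ for a sufficiently large $C'=C'(K)$, we obtain $f$ with

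$$\Psi(\boldsymbol\theta,f)=\Psi(\bar{\boldsymbol\theta},0),\qquad\|f\|_{C^1}\le e^{CN}\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|_\infty.$$

The perturbed stroke stays within $\rho/2$ of the nominal one, and hence in the tube. Drive it, and then retrace the nominal stroke backward. This resets the headings to $\bar{\boldsymbol\theta}$ with travel at most $3S$.

Finally, $\bar{\boldsymbol\theta}$ is $e^{CN}$-Lipschitz in the position of $\mathbf p_0$ on $\Gamma$. Indeed, when all points slide along $\Gamma$, rigidity keeps consecutive speeds within a factor $2$. We may therefore advance $\mathbf p_0$ by $\rho e^{-C''N}$, for a sufficiently large $C''=C''(K)$, and then reset. Repeating this over a distance of at most $\sqrt2(2R+N)$ gives a passage with total travel at most $\rho^{-2}e^{CN}$. Replaying it at speed $V$ proves item 3. ∎

## References

[1] X. Shao, B. Zhang, H. Zhi, J. G. Romero, B. Fan, Q. Hu, and D. Navarro-Alarcon, "InPTC: Integrated planning and tube-following control for prescribed-time collision-free navigation of wheeled mobile robots," arXiv:2312.11930, 2023.

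[2] S. Berkane, "Navigation in unknown environments using safety velocity cones," in *American Control Conference*, 2021, pp. 2336–2341.

[3] C. Ferrin, G. Droge, and R. Christensen, "Zero-error tracking for autonomous vehicles through epsilon-trajectory generation," arXiv:2007.10441, 2020.

[4] L. Bushnell, B. Mirtich, A. Sahai, and M. Secor, "Off-tracking bounds for a car pulling trailers with kingpin hitching," in *IEEE Conference on Decision and Control*, 1994.

[5] C. Altafini, "Path following with reduced off-tracking for multibody wheeled vehicles," *IEEE Transactions on Control Systems Technology*, vol. 11, no. 4, 2003.

[6] R. Foote, M. Levi, and S. Tabachnikov, "Tractrices, bicycle tire tracks, hatchet planimeters, and a 100-year-old conjecture," *American Mathematical Monthly*, vol. 120, no. 3, 2013.

[7] J. J. Madsen and S. Markvorsen, "Tractors and tractrices in Riemannian manifolds," arXiv:1707.09532, 2017.

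[8] J.-P. Laumond, "Controllability of a multibody mobile robot," *IEEE Transactions on Robotics and Automation*, vol. 9, no. 6, 1993.

[9] P. Rouchon, M. Fliess, J. Lévine, and P. Martin, "Flatness and motion planning: The car with n trailers," in *European Control Conference*, 1993.

[10] B. Graf, G. Lapierre, and P. Müllhaupt, "Efficient flatness-based computation of trajectories for vehicles with many trailers," arXiv:2608.19915, 2026.

[11] F. Jean, "Complexity of nonholonomic motion planning," *International Journal of Control*, vol. 74, no. 8, pp. 776–782, 2001.

[12] E. B. Davies, "Explicit constants for Gaussian upper bounds on heat kernels," *American Journal of Mathematics*, vol. 109, 1987.

[13] K. Ecker and G. Huisken, "Mean curvature evolution of entire graphs," *Annals of Mathematics*, vol. 130, pp. 453–471, 1989.

[14] K. Ecker and G. Huisken, "Interior estimates for hypersurfaces moving by mean curvature," *Inventiones Mathematicae*, vol. 105, pp. 547–569, 1991.

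[15] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Analysis*, vol. 4, 1991.

[16] R. V. Kohn and S. Serfaty, "A deterministic-control-based approach to motion by curvature," *Communications on Pure and Applied Mathematics*, vol. 59, 2006.

[17] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[18] L. M. Graves, "Some mapping theorems," *Duke Mathematical Journal*, vol. 17, pp. 111–114, 1950.
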